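# Random Partition Gives Only a Head Start: A High-Dimensional Lower Bound for Two-Worker and Preconditioned Batch Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed methods such as SCOPE and DANE are expected to converge quickly when the data are partitioned at random, because each local objective should then resemble the global one. We determine how much this helps in the worst case, for smooth strongly convex losses in high dimension. We study *batch* methods, which access local data only through the local objective and may solve local subproblems exactly. Our lower bound covers two settings: two workers, and any number of workers when one local objective preconditions the global one. Let $q$ be the number of instances per worker, $\kappa\ge32$ the condition number, and $\epsilon$ the relative squared distance to the optimum. Four rounds reach $\epsilon=6\kappa^6/q^2$. Once $\epsilon$ is below a constant times $\kappa^{-5}q^{-2}$, the optimal number of rounds is $\Theta(\sqrt\kappa\log\frac1{q^2\epsilon})$, so the rate is that of accelerated gradient descent. The lower bound allows randomization and unlimited messages, and one dataset is hard for every equal-size partition. In contrast, SCOPE with a short stochastic inner loop needs $O(\log\frac1\epsilon)$ rounds on randomly partitioned data once $q$ exceeds a constant times $\kappa^3\log\frac1\epsilon$.

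## 1 Introduction

Training a model on $n$ instances usually means minimizing a finite sum $P(w)=\frac1n\sum_{i=1}^nf_i(w)$ over $w\in\mathbb R^d$. On a cluster, each of $p$ workers stores $q=n/p$ of the losses, and communication is often the dominant cost. If the losses are $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$, accelerated gradient descent (AGD) needs $O(\sqrt\kappa\log\frac\kappa\epsilon)$ rounds on any partition.

Local learning tries to do better. In SCOPE (Zhao et al. 2017), each worker runs stochastic steps on a corrected version of its own objective. To study the proximal parameter $c$, its authors pass to the limit in which these local problems are solved exactly, which is the DANE iteration (Shamir, Srebro, and Zhang 2014). From a second-order expansion, they argue that under a uniform partition the error map is nearly zero and $c=0$ suffices. We ask how far this argument can be carried under smoothness and strong convexity alone.

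Existing guarantees of this kind need more structure. For quadratic losses, Hessian concentration gives DANE a rate independent of $\kappa$ once $q\gtrsim\kappa^2\log(dp)$. For other losses, the bounds depend polynomially on $d$ (Zhang and Xiao 2015), use linear models with Lipschitz Hessians (Hendrikx et al. 2020), or assume that the partition is good (Zhao et al. 2018; Cen et al. 2020).

Existing lower bounds do not rule out a general guarantee. Arjevani and Shamir (2015) give bounds for adversarially chosen similar functions, and point out that these do not apply to random partitions. Lee et al. (2015) handle random partitions, for span-type methods with access to individual losses. Their bound, $\tilde\Omega(\sqrt{\kappa/q}\log\frac1\epsilon)$, decays as $q$ grows. Novoselov et al. (2026) compare several per-sample oracles for population risk under interpolation.

In this paper, we show that the factor $1/\sqrt q$ disappears at high accuracy for methods that use only local objectives, in the two-worker and preconditioned settings. For $\kappa\ge32$ and sufficiently large dimension, the best worst-case relative squared error after $T\ge4$ rounds lies between
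$$\Omega\big(\kappa^{-4}q^{-2}e^{-23T/\sqrt\kappa}\big)\quad\text{and}\quad O\big(\kappa^{7}q^{-2}e^{-T/\sqrt\kappa}\big).$$
Thus a random partition gives a one-time gain of $q^{-2}$, up to powers of $\kappa$, and does not improve the order of the rate. We also show that SCOPE with a short inner loop escapes this bound.

The closest result in spirit is that of Amir et al. (2021), where sampling artifacts hide the solution from full-batch methods. It concerns generalization for nonsmooth losses in dimension exponential in the sample size, and it is overcome by polynomially many queries. Our losses are smooth and strongly convex. For fixed $\kappa$, our dimension is polynomial in $n/\epsilon$ and logarithmic in the number of local queries.

The lower bound does not cover three or more workers that all solve their own local problems. Its hard losses are not those of a linear model.

## 2 Batch Methods

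### 2.1 Framework

**Data partition.** Let $n=pq$ with $p\ge2$. A partition splits $\{1,\dots,n\}$ into sets $\mathcal D_1,\dots,\mathcal D_p$ of size $q$. The local objective of Worker $k$ is $F_k=\frac1q\sum_{i\in\mathcal D_k}f_i$. A *random partition* is drawn uniformly after the losses are fixed.

**Optimization algorithms.** SCOPE starts at $w_0=0$. In iteration $t$, each Worker $k$ sets $u=w_t$ and repeats $M$ times
$$u\leftarrow u-\eta\big(\nabla f_i(u)-\nabla f_i(w_t)+\nabla P(w_t)+c(u-w_t)\big),$$
drawing $i$ uniformly from $\mathcal D_k$ each time. The average of the final points is $w_{t+1}$. In *exact SCOPE*, Worker $k$ returns instead
$$u_k=\arg\min_u\ F_k(u)+\langle\nabla P(w_t)-\nabla F_k(w_t),u\rangle+\tfrac c2\|u-w_t\|^2.\tag{1}$$

A *batch method* learns about the losses through two kinds of queries to an objective $F$:

- A *point query* at $w$ returns $F(w)$ and all derivatives of $F$ that exist at $w$.
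- A *subproblem query* with $c\ge0$ and $v\in\mathbb R^d$ returns the minimizer of $F(w)+\frac c2\|w\|^2-\langle v,w\rangle$.

Queries and the output are arbitrary measurable functions of the available answers, a shared random seed, and the index sets $\mathcal D_k$. There is no span restriction and no bound on their norms.

### 2.2 Communication Cost

We count rounds in two settings.

- **Two workers ($p=2$).** In a round, each worker makes up to $Q$ adaptive queries to its own objective. All answers are then shared.
- **Preconditioning ($p\ge3$).** A round consists of up to $Q$ adaptive queries to $F_1$, followed by one point query to $P$.

The first setting includes exact SCOPE with any schedule for $c$ and any momentum or aggregation rule. The second includes the statistically preconditioned method of Hendrikx et al. (2020). Below, "batch method" always refers to one of these two settings.

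Let $w^*$ minimize $P$. An output $\hat w$ is *$\epsilon$-accurate* if $\mathbb E\|\hat w-w^*\|^2\le\epsilon\|w^*\|^2$.

## 3 Lower Bound for Batch Methods

This section gives the construction and the lower bound. All proofs are in the appendix. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants, which may change between occurrences.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Strong Convexity).** Each $f_i$ is $\mu$-strongly convex.

These imply the assumptions of Zhao et al. (2017) for every partition.

A differentiable function $\phi$ has *curvature in $[a,b]$* if $\phi-\frac a2\|\cdot\|^2$ and $\frac b2\|\cdot\|^2-\phi$ are convex. When $\nabla\phi$ is locally Lipschitz, it suffices to check the Hessian almost everywhere. A finite family of subspaces is *$\Lambda$-separated* if it contains $\{0\}$, is closed under intersection, and satisfies
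$$\operatorname{dist}(x,V\cap V')\le\Lambda\max\{\operatorname{dist}(x,V),\operatorname{dist}(x,V')\}$$
for all $x$ and all members $V,V'$.

Put $\alpha=1-1/p$. If $p\ge3$, let $\mathcal S$ be the family of all $q$-subsets of $\{1,\dots,n\}$. If $p=2$, keep only those containing index $1$.

The dataset will be a chain, as in Nesterov (2004) and Arjevani and Shamir (2015). The difficulty is that the losses are fixed before the partition. Lemma 1 builds one link of the chain. For each possible local dataset $S$, it provides a direction $h_S$ along which that dataset has no curvature.

**Lemma 1.** *Let $\delta>0$ be at most a small absolute constant, and let $\theta=\delta/\sqrt q$. There are a Euclidean space $X$ of dimension at most $5n/\delta$, a unit vector $\mathbf e\in X$, functions $\phi_1,\dots,\phi_n$ on $X$, and, for each $S\in\mathcal S$, a three-dimensional subspace $E_S\ni\mathbf e$ and a unit vector $h_S\in E_S$, with the following properties.*

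*(a) Each $\phi_i$ vanishes at $0$, has curvature in $[-C\delta,3]$, and has a gradient that is linear on each $E_S$. Moreover, $\frac1n\sum_i\nabla\phi_i(\mathbf e)=\alpha\mathbf e$.*

*(b) On $E_S$, the averages of $\nabla\phi_i$ over $S$ and over $S^c$ are symmetric linear maps $K_0,K_1:E_S\to E_S$, respectively. They satisfy $K_0h_S=0$ and $K_1h_S=h_S$. Also $\langle\mathbf e,h_S\rangle\ge\theta^2/2$.*

*(c) With $Y_S=E_S\cap h_S^\perp$, the subspaces $\{0\}$, $\mathbb R\mathbf e$, $Y_S$, $E_S$ $(S\in\mathcal S)$ form a $(15\sqrt q/\theta^2)$-separated family.*

*If $p=2$, there are also functions $\phi_i'$ satisfying (a) and (b), for the same $E_S$ and $h_S$, with the averages over $S$ and $S^c$ exchanged.*

The mechanism has two steps. A local gradient at $\mathbf e$ contains sampling noise of order $q^{-1/2}$, whose direction identifies $S$. The losses recognize this direction and couple it, again with strength of order $q^{-1/2}$, to a direction on which $S$ is as unrepresentative as possible. The two couplings give $h_S$ an overlap of order $1/q$ with $\mathbf e$.

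Maxima over nearly orthogonal directions, used in the proof, come from Feldman (2016). Iterates that encode the sample appear in generalization lower bounds, for example in Schliserman, Sherman, and Koren (2024).

An exact oracle could leak information through queries slightly off these subspaces. Lemma 2 prevents this. Its operation is linear, so it commutes with averaging over any local dataset.

**Lemma 2.** *Let $\mathcal V$ be a $\Lambda$-separated family of subspaces of dimension at most $6$, with $\Lambda\ge1$. Let $\delta,\sigma\in(0,1)$ and $r=\sigma e^{-4/\delta}(2\Lambda)^{-6}$. Consider the differentiable functions $\psi$ with $\psi(0)=0$ whose gradient is linear on each $V\in\mathcal V$. There is a linear map $\psi\mapsto\tilde\psi$ such that, if $\psi$ has curvature in $[-\beta,0]$ with $\beta\le7$, then:*

*(a) $\tilde\psi$ vanishes near $0$, has curvature in $[-\beta-C\delta,\beta+C\delta]$, and satisfies $\|\nabla\tilde\psi-\nabla\psi\|\le C\sigma$ everywhere.*

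*(b) $\nabla\tilde\psi(\zeta)\in V+\nabla\psi(V)$ whenever $V\in\mathcal V$ and $\operatorname{dist}(\zeta,V)<r$.*

We now assemble the dataset. Rescale so that $L=32$ and $\mu=32/\kappa\le1$. Set $\delta=c_1\mu$ for a small absolute constant $c_1$. The chain length $H$ and the tolerance $\sigma$ are chosen in the proof of Theorem 1.

For links $l=0,\dots,H$, let $\phi_{i,l}=\phi_i'$ if $p=2$ and $l$ is odd, and let $\phi_{i,l}=\phi_i$ otherwise. A set $A\in\{S,S^c\}$ is *blind* on a link if its average gradient there is the map $K_0$. For $p=2$, the two sets are blind on alternate links. For $p\ge3$, the set $S$ is blind on every link. Define
$$\psi_{i,l}(x,x')=\phi_{i,l}(x-x')-3\|x\|^2-3\|x'\|^2,$$
which has curvature in $[-6-C\delta,0]$.

Let $\mathcal V$ consist of the products $V'\times V''$ with $V',V''\in\{\{0\},\mathbb R\mathbf e,Y_S,E_S\}$ for a common $S$. By Lemma 1(c), this family is $\Lambda$-separated with $\Lambda=30\sqrt q/\theta^2$. So Lemma 2 applies. For $\mathbf x=(x_1,\dots,x_H)\in X^H$, with $x_0=x_{H+1}=0$, put
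$$\Psi_i(\mathbf x)=\sum_{l=0}^H\tilde\psi_{i,l}(x_l,x_{l+1}).$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $\tau>0$, define the slow cutoff $\chi_\tau(D)$ to be $1$ if $D\le\tau$ and $\chi(\delta\ln(D/\tau))$ otherwise. Given a linear isometry $U:X^H\to\mathbb R^d$, the losses are
$$f_i(w)=(6+\mu)\|w\|^2+\chi_\kappa(\|w\|^2)\,\Psi_i(U^\top w)-\alpha\langle\mathbf e,(U^\top w)_1\rangle.\tag{2}$$

For a given $S$, let $\mathcal K_J=E_S^{\,J}\times Y_S^{\,H-J}$, and let $\Pi_J$ be the orthogonal projection onto it. Write $\Psi_A$ for the average of $\Psi_i$ over $i\in A$.

**Lemma 3.** *The losses (2) satisfy Assumptions 1 and 2. Let $S\in\mathcal S$, $A\in\{S,S^c\}$, $1\le J<H$, and $\operatorname{dist}(\mathbf x,\mathcal K_J)<r$. Then $\Psi_A(\mathbf x)=\Psi_A(\Pi_{J+1}\mathbf x)$. If $A$ is blind on link $J$, then $\Psi_A(\mathbf x)=\Psi_A(\Pi_J\mathbf x)$.*

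A worker may therefore explore the whole chain inside $Y_S$, but each round uncovers $h_S$ in at most one more block. Choosing $U$ at random gives the main result.

**Theorem 1.** *There are absolute constants $c_0,C>0$ with the following property. Let $\kappa\ge32$, $q,T,Q\ge1$, and*
$$d\ge(nT)^C\,e^{C(\kappa+T/\sqrt\kappa)}\ln(2Q).$$
*For every $T$-round batch method in the two-worker or preconditioning setting, there are $n$ losses on $\mathbb R^d$ satisfying Assumptions 1 and 2, with $w^*\ne0$, such that*
$$\|\hat w-w^*\|^2\ge\frac{c_0}{\kappa^4q^2}\,e^{-23T/\sqrt\kappa}\,\|w^*\|^2$$
*holds simultaneously for all partitions, with probability at least $1/2$ over the seed.*

In particular, the bound holds for a random partition, and also for a partition chosen with full knowledge of the losses.

## 4 Impact of the Local Solver

### 4.1 Solving the Local Problems Exactly

The factor $q^{-2}$ in Theorem 1 is sharp, and exact SCOPE attains it in two iterations.

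**Theorem 2.** *Under Assumptions 1 and 2, take a random partition with any $p$ and $d$. Run (1) with $c=0$ from $w_0=0$, using either $w_{t+1}=\frac1p\sum_ku_k$ or $w_{t+1}=u_1$. Then*
$$\mathbb E\|w_2-w^*\|^2\le6\kappa^6q^{-2}\|w^*\|^2.$$

Jordan, Lee, and Yang (2019) obtain accuracy of this order in $q$ under Hessian regularity. Our proof uses instead a second-moment stability argument in the style of Feldman and Vondrák (2018).

Two iterations take at most four rounds in either setting. A further $T'$ rounds of AGD multiply the squared distance by at most $(\kappa+1)e^{-T'/\sqrt\kappa}$ (Bubeck 2015, Theorem 3.18). Combining this with Theorem 1 gives the optimal round complexity.

**Corollary 1.** *Let $\kappa\ge32$, and let $\epsilon$ be at most a sufficiently small constant times $\kappa^{-5}q^{-2}$. In either batch setting, the number of rounds needed for $\epsilon$-accuracy under a random partition, in the worst case over dimensions and losses satisfying Assumptions 1 and 2, is*
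$$\Theta\Big(\sqrt\kappa\,\log\frac1{q^2\epsilon}\Big).$$
*Dimension $(n/\epsilon)^{O(1)}e^{O(\kappa)}\ln(2Q)$ suffices for the lower bound.*

For fixed $\kappa$ and $Q$, and with $n$ and $1/\epsilon$ polynomial in $q$, this dimension has $\log d=O(\log q)$. Quadratic losses in such a dimension are easy for DANE when $q$ is large. The quadratic expansion therefore does not predict the worst case.

### 4.2 Keeping the Inner Loop Short

Stochastic SCOPE queries individual losses, so Theorem 1 does not apply to it. While most instances remain untouched, local draws are almost uniform over the whole dataset. Lee et al. (2015) and Shamir (2016) exploit this fact with modified sampling schemes. It also gives a guarantee for SCOPE as it stands.

**Theorem 3.** *Under Assumptions 1 and 2, take a random partition with any $p$ and $d$. Run SCOPE with $c=0$, $\eta=\mu/(8L^2)$ and $M=\lceil8\kappa^2\rceil$. If $q\ge24\kappa MT$, then $\mathbb E\|w_T-w^*\|^2\le2^{-T}\|w^*\|^2$.*

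So $O(\kappa^3\log\frac1\epsilon)$ instances per worker let SCOPE finish in $2\lceil\log_2\frac1\epsilon\rceil$ rounds. By Theorem 1, a batch method that guarantees $\epsilon$-accuracy in every dimension within $\frac{\sqrt\kappa}{46}\ln\frac1\epsilon$ rounds needs $q=\Omega(\kappa^{-2}\epsilon^{-1/4})$. For a sufficiently large fixed $\kappa$, matching SCOPE's round count thus takes exponentially more local data.

## 5 Conclusion

For smooth strongly convex losses in high dimension, a random partition gives two-worker and preconditioned batch methods a head start of $q^{-2}$ in squared error, up to powers of $\kappa$. After that, their worst-case rate has the same order as that of AGD. Given enough data per worker, the stochastic inner loop of SCOPE avoids this limit, so exact local solutions can be a real loss. It remains open to extend the lower bound to three or more workers that all solve local problems, and to remove the factor $e^{O(\kappa)}$ from the dimension.

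## Appendix

### A.1 Slow Cutoffs

We have $|\chi_\tau'(D)|\le C\delta/D$ and $|\chi_\tau''(D)|\le C\delta/D^2$ for $\tau\le D\le\tau e^{1/\delta}$, and both derivatives vanish elsewhere. Let $D$ and $G$ be functions with locally Lipschitz gradients. Suppose that, wherever $\tau\le D\le\tau e^{1/\delta}$,
$$\|\nabla D\|\le C\sqrt D,\qquad\|\nabla^2D\|\le C,\qquad|G|\le CD,\qquad\|\nabla G\|\le C\sqrt D.$$
The product rule then gives, almost everywhere,
$$\nabla(\chi_\tau(D)G)=\chi_\tau(D)\nabla G+O\big(\delta\sqrt{\tau e^{1/\delta}}\big),\qquad\nabla^2(\chi_\tau(D)G)=\chi_\tau(D)\nabla^2G+O(\delta).\tag{3}$$

### A.2 Proof of Lemma 1

Let $N=\lceil3n/\delta\rceil$ and $X=\mathbb R\times\mathbb R^n\times\mathbb R^N$. Write its points as $(a,y,z)$, and let $\mathbf e=(1,0,0)$. Put $j_i(S)=0$ if $i\in S$, and $j_i(S)=1$ otherwise.

**Two directions for each set.** Let $\xi_i\in\mathbb R^n$ be the $i$th basis vector minus $\mathbf 1/n$, so that $\sum_i\xi_i=0$. Define the unit vector $m_S$ by
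$$\frac1q\sum_{i\in S}\xi_i=\sqrt{\alpha/q}\;m_S.$$
For $S\ne S'$, we have $\langle m_S,m_{S'}\rangle=(|S\cap S'|/q-1/p)/\alpha\le1-1/q$. This inner product is at least $-1/2$ if $p\ge3$. It is at least $-1+2/q$ if $p=2$, because both sets contain index $1$. Hence $1-\langle m_S,m_{S'}\rangle^2\ge1/(2q)$.

Choose unit vectors $v_S\in\mathbb R^N$ with $\langle v_S,v_{S'}\rangle^2\le\delta$ for $S\ne S'$. They exist because, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $4^ne^{-N\delta/2}<1$.

Let $E_S$ have the orthonormal basis $\mathbf e$, $(0,m_S,0)$, $(0,0,v_S)$. Write
$$b_S=\langle m_S,y\rangle,\quad s_S=\langle v_S,z\rangle,\quad\varrho_S=(y-b_Sm_S,\ z-s_Sv_S),\quad\nu_S=\sqrt{b_S^2/q+s_S^2}.$$
The distance from $(a,y,z)$ to $E_S$ is $\|\varrho_S\|$. For $S\ne S'$, the bounds on inner products give $\|\varrho_S-\varrho_{S'}\|^2\ge b_S^2/(2q)+(1-\delta)s_S^2$. Therefore
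$$\|\varrho_S\|+\|\varrho_{S'}\|\ge\nu_S/\sqrt2.\tag{4}$$

**Curvature along $v_S$.** Define a convex function and its Moreau envelope by
$$W_i(z)=\max\Big\{\delta\|z\|^2,\ \max_{S:\,j_i(S)=1}\langle v_S,z\rangle^2\Big\},\qquad\hat W_i(z)=\min_{z'}\big\{W_i(z')+\|z-z'\|^2\big\}.$$
An empty inner maximum is omitted. The envelope has curvature in $[0,2]$.

On the line $\mathbb Rv_S$, the function $W_i$ has the subgradient $2z$ if $j_i(S)=1$, and $2\delta z$ otherwise. So $\nabla\hat W_i(z)$ equals $z$ or $\frac{2\delta}{1+\delta}z$ there, respectively. Set
$$G_i(z)=\frac{(1+\delta)\hat W_i(z)-\delta\|z\|^2}{1-\delta}.$$
Then $G_i$ has curvature in $[-C\delta,2+C\delta]$, and $\nabla G_i(z)=j_i(S)z$ on $\mathbb Rv_S$.

**Coupling $m_S$ to $v_S$.** Define
$$B_S(y,z)=\chi\big(9\|\varrho_S\|^2/\nu_S^2\big)\,\big(\theta b_Ss_S-\tfrac12\theta^2s_S^2\big),$$
with $B_S=0$ where $\nu_S=0$.

Use the variables $(\tilde b,s,\varrho)=(b_S/\sqrt q,\,s_S,\,\varrho_S)$, which are obtained from $(y,z)$ by a linear contraction. In them,
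$$B_S=\delta\,\chi\Big(\frac{9\|\varrho\|^2}{\tilde b^2+s^2}\Big)\Big(\tilde bs-\frac{\delta}{2q}s^2\Big).$$
This function is homogeneous of degree two and smooth away from the origin. To bound its Hessian, scale to $\tilde b^2+s^2=1$, where its support has $\|\varrho\|\le1/3$. The Hessian has norm at most $C\delta$ there, so $\nabla B_S$ is $C\delta$-Lipschitz.

The support of $B_S$ lies in the closed cone $\{3\|\varrho_S\|\le\nu_S\}$. Suppose a point lies in the cones of both $S$ and $S'$, with $\nu_S\ge\nu_{S'}$. Then (4) gives $2\nu_S/3\ge\nu_S/\sqrt2$, which forces $(y,z)=0$. So near any nonzero $(y,z)$, at most one $B_S$ is nonzero.

**The link.** Let $\lambda_j=j-(j-\alpha)\theta^2\in[0,1]$ for $j\in\{0,1\}$, and define
$$\phi_i(a,y,z)=\frac\alpha2a^2-\sqrt\alpha\,\delta\,a\langle\xi_i,y\rangle+G_i(z)+\sum_{S\in\mathcal S}\lambda_{j_i(S)}B_S(y,z).$$
The estimates above give curvature in $[-C\delta,3]$.

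On $E_S$, the gradients of $B_{S'}$ vanish for $S'\ne S$, and $\nabla B_S$ equals the gradient of $\theta b_Ss_S-\frac12\theta^2s_S^2$. Hence $\nabla\phi_i$ is linear on $E_S$. Together with $\sum_i\xi_i=0$, this proves (a).

The second term of $\phi_i$ averages to $-\alpha\theta ab_S$ over $S$, and to $(1-\alpha)\theta ab_S$ over $S^c$. So both average gradients map $E_S$ into itself, with matrices
$$K_j=\begin{pmatrix}\alpha&(j-\alpha)\theta&0\\(j-\alpha)\theta&0&\lambda_j\theta\\0&\lambda_j\theta&j-\lambda_j\theta^2\end{pmatrix}.$$
Multiplication shows that $K_j(\theta^2,\theta,1)^\top=j\,(\theta^2,\theta,1)^\top$. Let $h_S$ be this vector normalized. This proves (b).

If $p=2$, then $\alpha=1/2$. Replacing $j_i(S)$ by $1-j_i(S)$ and $\xi_i$ by $-\xi_i$ in the definition of $\phi_i$, including in $G_i$, gives $\phi_i'$.

For (c), suppose first that $x$ is within distance $D$ of both $E_S$ and $E_{S'}$. Then (4) gives $\nu_S^2\le8D^2$, so
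$$\operatorname{dist}(x,\mathbb R\mathbf e)^2\le\|\varrho_S\|^2+q\nu_S^2\le9qD^2.$$
Suppose next that $x$ is within $D'$ of both $\mathbb R\mathbf e$ and $Y_S$. Then $|a|\langle\mathbf e,h_S\rangle\le2D'$, so $\|x\|\le5D'/\theta^2$.

These two estimates, applied in succession when needed, cover every non-nested pair. Taking the distances to be zero shows that $E_S\cap E_{S'}=\mathbb R\mathbf e$ and that all other non-nested pairs meet in $\{0\}$. ∎

### A.3 Proof of Lemma 2

**One subspace.** For $V\in\mathcal V$, let $\Pi_V$ be the orthogonal projection and let $d_V(\zeta)=\operatorname{dist}(\zeta,V)$. Define
$$\psi_V(\zeta)=\psi(\Pi_V\zeta)+\langle\nabla\psi(\Pi_V\zeta),\zeta-\Pi_V\zeta\rangle.$$
Since $\nabla\psi$ is linear on $V$, this is a quadratic form. Its gradient takes values in $V+\nabla\psi(V)$.

The curvature assumption gives $0\le\psi_V-\psi\le\frac\beta2d_V^2$ and $-\frac\beta2\|\zeta\|^2\le\psi\le0$. Thus $|\psi_V|\le\frac\beta2\|\zeta\|^2$, and $\psi_V$ has curvature in $[-\beta,\beta]$. The gradient of $\psi_V-\psi$ vanishes on $V$, so its norm is at most $2\beta d_V$.

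**Blending.** Define scales by
$$\tau_0^+=\sigma^2,\qquad\tau_j=e^{-1/\delta}\tau_j^+,\qquad\tau_{j+1}^+=\tau_j/(4\Lambda^2).$$
Then $r^2\le\tau_6$. At each point, let $V_j$ be a nearest member of dimension $j$, with a fixed rule for ties, and let $d_j$ be its distance.

Start from $\Sigma_7=0$ and $\psi_7=\psi$. For $j=6,\dots,0$, set
$$D_j=d_j^2-\Sigma_{j+1},\qquad\omega_j=\chi_{\tau_j}(D_j),$$
$$\Sigma_j=\Sigma_{j+1}+\omega_jD_j,\qquad\psi_j=\psi_{j+1}+\omega_j(\psi_{V_j}-\psi_{j+1}).$$
If no member has dimension $j$, take $d_j=\infty$ and leave both functions unchanged. Let $\tilde\psi=\psi_0$. The weights do not depend on $\psi$, so the map is linear.

Each $\Sigma_j$ is a convex combination of $d_j^2$ and $\Sigma_{j+1}$. Downward induction shows that $0\le\Sigma_j\le2\tau_j^+$, that $\omega_j=1$ if $d_j^2\le\tau_j$, and that $\omega_j=0$ if $d_j^2\ge2\tau_j^+$.

**Local form.** Fix $\zeta$. Let $j_0$ be the least $j\le6$ with $d_j^2(\zeta)<\tau_j$, and let $j_0=7$ if there is none. If $j_0\le6$, then $\omega_{j_0}=1$ near $\zeta$, so the steps with $j>j_0$ have no effect there.

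Call $j\le\min(j_0,6)$ *active* if $d_j^2(\zeta)\le2\tau_j^+$. For the inactive $j$ in this range, $\omega_j=0$ near $\zeta$. We claim that
$$j\text{ active},\quad V\in\mathcal V,\quad d_V^2(\zeta)\le2\tau_j^+\quad\Longrightarrow\quad V_j\subseteq V.\tag{5}$$
Otherwise, $V_j\cap V$ is a member of some dimension $j'<j$. Its squared distance from $\zeta$ is at most $2\Lambda^2\tau_j^+<\tau_{j'}$, which contradicts the choice of $j_0$.

By (5), an active $V_j$ is the unique nearest member of its dimension, so it is constant near $\zeta$. Consequently, for $j\le j_0$, the function $\Sigma_j$ is smooth near $\zeta$, and $\psi_j$ has a Lipschitz gradient there.

**Proof of (a).** We show by induction from $j=j_0$ down to $0$ that, near $\zeta$,
$$\|\nabla\Sigma_j\|\le C\sqrt{\tau_j^+},\qquad\|\nabla^2\Sigma_j\|\le C,$$
$$|\psi_j-\psi|\le C\tau_j^+,\qquad\|\nabla(\psi_j-\psi)\|\le C\sqrt{\tau_j^+},\qquad\|\nabla^2\psi_j\|\le\beta+C\delta.$$
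At $j_0$, the pair $(\Sigma_j,\psi_j)$ is $(d_j^2,\psi_{V_j})$ or $(0,\psi)$, and the bounds hold. Inactive steps change nothing.

Consider an active step with $j<j_0$. Where $\tau_j\le D_j\le\tau_j^+$, we have $\tau_{j+1}^+\le D_j$ and $d_j^2\le2D_j$. By the induction hypothesis and the one-subspace estimates, (3) applies with $D=D_j$, both to $G=D_j$ and to $G=\psi_{V_j}-\psi_{j+1}$. In particular,
$$\nabla^2\psi_j=\omega_j\nabla^2\psi_{V_j}+(1-\omega_j)\nabla^2\psi_{j+1}+O(\delta).$$
The other bounds follow from (3) and the fact that $d_j^2\le2\tau_j^+$ wherever $\omega_j\ne0$. There are at most seven steps, so the constants remain absolute. Finally, near the origin we have $j_0=0$ and $\tilde\psi=\psi_{\{0\}}=0$.

**Proof of (b).** Suppose $d_V(\zeta)<r$. Then $j_0\le\dim V$, and by (5) every active $V_j$ lies in $V$. For such $j$, the function $d_j^2-\|\cdot\|^2=-\|\Pi_{V_j}\cdot\|^2$ has its gradient in $V$.

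Downward induction from $j_0$ now shows that, at $\zeta$, the gradients of $\Sigma_j-\|\cdot\|^2$ and of $\omega_j$ lie in $V$. By the product rule, $\nabla\tilde\psi(\zeta)$ is a linear combination of vectors in $V$ and of the gradients $\nabla\psi_{V_j}(\zeta)$ with $j$ active. All of these lie in $V+\nabla\psi(V)$. ∎

### A.4 Proof of Lemma 3

Each block of $\mathbf x$ occurs in two links. By Lemma 2(a), $\Psi_i$ vanishes near $0$ and has curvature in $[-12-C\delta,12+C\delta]$. Apply (3) with $D=\|w\|^2$ and $G=\Psi_i(U^\top w)$. It follows that $f_i$ has curvature in $[2\mu-C\delta,\ 24+2\mu+C\delta]$. This interval lies in $[\mu,32]$ when $c_1$ is small enough.

Let $\psi_{A,l}$ be the average of $\psi_{i,l}$ over $A$. On $E_S\times E_S$,
$$\nabla\psi_{A,l}(x,x')=\big(K_j(x-x')-6x,\ -K_j(x-x')-6x'\big),$$
where $j=0$ exactly when $A$ is blind on link $l$. Symmetry and Lemma 1(b) give $K_jY_S\subseteq Y_S$ and $K_0E_S\subseteq Y_S$. So this map preserves $E_S\times E_S$ and $Y_S\times Y_S$. When $j=0$, it also preserves $E_S\times Y_S$.

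Suppose $\operatorname{dist}(\mathbf x,\mathcal K_J)<r$. Then $(x_l,x_{l+1})$ is at distance less than $r$ from

- $E_S\times E_S$ if $l<J$;
- $E_S\times Y_S$ if $l=J$;
- $Y_S\times Y_S$ if $l>J$.

Linearity and Lemma 2(b) give $\nabla\Psi_A(\mathbf x)\in\mathcal K_{J+1}$. If $A$ is blind on link $J$, they give $\nabla\Psi_A(\mathbf x)\in\mathcal K_J$.

Let $J'$ be $J+1$ or $J$ accordingly. The segment from $\mathbf x$ to $\Pi_{J'}\mathbf x$ stays at distance less than $r$ from $\mathcal K_J$, and its direction is orthogonal to $\mathcal K_{J'}$. Hence $\Psi_A$ is constant along it. ∎

### A.5 Proof of Theorem 1

**The minimizer.** Define $\rho=e^{-\gamma}$, where $\gamma>0$ solves $\cosh\gamma=1+\mu/\alpha$. Since $\mu\le1$ and $\frac12\le\alpha\le1$, we have $\sqrt\mu\le\gamma\le2\sqrt\mu$. Put $k_0=\lceil\mu^{-1/2}\rceil$, $H=T+1+2k_0$, and
$$a_l=\frac{\rho^l-\rho^{2H+2-l}}{1-\rho^{2H+2}},\qquad\bar{\mathbf x}=(a_1\mathbf e,\dots,a_H\mathbf e).$$
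Then $a_0=1$, $a_{H+1}=0$, and
$$\alpha(2a_l-a_{l-1}-a_{l+1})+2\mu a_l=0\qquad(1\le l\le H).\tag{6}$$

We have $0\le a_l\le\rho^l$. Since $\rho^{2k_0}\le1/2$, we also have $a_l\ge\rho^l/2$ for $l\le T+1+k_0$. In particular,
$$e^{-4}/4\le\|\bar{\mathbf x}\|^2\le\frac{\rho^2}{1-\rho^2}\le\frac{\kappa}{16}.$$
For every $S\in\mathcal S$,
$$\operatorname{dist}(\bar{\mathbf x},\mathcal K_{T+1})^2=\langle\mathbf e,h_S\rangle^2\sum_{l>T+1}a_l^2\ge\frac{\theta^4}{32}\cdot\frac{\rho^{2T+4}}{1-\rho^2}\ge\Delta^2,\tag{7}$$
where $\Delta=\frac16\theta^2\rho^{T+1}\|\bar{\mathbf x}\|$.

The cutoff in (2) equals $1$ near $U\bar{\mathbf x}$. If the links were $\psi_{i,l}$ instead of $\tilde\psi_{i,l}$, then Lemma 1(a) and (6) would give $\nabla P(U\bar{\mathbf x})=0$. By Lemma 2(a), the actual gradient has norm at most $CH\sigma$. Choose $\sigma$ to be a small absolute constant times $\mu\Delta/H$. Using strong convexity, we obtain
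$$\|w^*-U\bar{\mathbf x}\|\le\Delta/4,\qquad r\le\Delta/4.\tag{8}$$

**A surrogate run.** We use the random embedding technique of Woodworth and Srebro (2016) and Carmon et al. (2020). Draw $U$ uniformly among linear isometries, independently of the seed.

Fix a partition. Let $S=\mathcal D_1$ if $p\ge3$, and let $S$ be the part containing index $1$ if $p=2$. For $J\ge1$, define $F_k^J$ and $P^J$ by replacing $\Psi_i$ with $\Psi_i\circ\Pi_J$ in (2). These functions depend on $U$ only through $U\Pi_J$. They are strongly convex by the first paragraph of A.4.

Run the method with the following answers in round $t$.

- A query to $F_k$ is answered using $F_k^J$, where $J\in\{t,t+1\}$ is the first link from $t$ onward on which $\mathcal D_k$ is blind. Give this query *level* $J$. In the preconditioning setting, $J=t$.
- A query to $P$ is answered using $P^{t+1}$, and has level $t$.

Associate with each query the queried point or, for a subproblem query, the returned minimizer. Treat the output as a further point of level $T+1$.

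By induction, all information available at the start of round $t$ is determined by the seed and $U\Pi_t$. Likewise, every point of level $J$ is determined by the seed and $U\Pi_J$.

Let $R=\sqrt{\kappa e^{1/\delta}}$. Call a point $w$ of level $J$ *good* if $\|w\|>R$ or $\operatorname{dist}(U^\top w,\mathcal K_J)<r$. Near a good query point, the surrogate equals the true function. In the first case the cutoff vanishes, and in the second case Lemma 3 applies.

A point query at a good point is therefore answered correctly. A good surrogate minimizer is stationary for the true subproblem, so it is the true minimizer. If all points are good, the surrogate run is the true run.

**Probability that all points are good.** Let $d_0=\dim X^H\le5nH/\delta$. Condition on the seed and on $U\Pi_J$. For each unit vector $\mathbf y\perp\mathcal K_J$, the vector $U\mathbf y$ is uniform on the unit sphere of a subspace of dimension at least $d-d_0$. For a point $w$ of level $J$ with $\|w\|\le R$, the spherical cap bound gives
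$$\Pr\big[|\langle U\mathbf y,w\rangle|\ge r/\sqrt{d_0}\big]\le2\exp\Big(-\frac{(d-d_0)r^2}{2d_0R^2}\Big).$$

Take a union bound over an orthonormal basis of $\mathcal K_J^\perp$, the at most $2QT+1$ points of a run, and the at most $p^n$ partitions. All points of all runs are good with probability at least $1/2$, provided that
$$d\ge d_0+\frac{2d_0R^2}{r^2}\ln\big(4d_0p^n(2QT+1)\big).$$
Our choices satisfy
$$1/\delta=O(\kappa),\qquad\Lambda=O(\kappa^2q^{3/2}),\qquad1/\sigma=O\big(H\kappa^3q\,e^{12T/\sqrt\kappa}\big).$$
So the dimension in the theorem suffices. By averaging, we can fix one $U$ for which this event has probability at least $1/2$ over the seed.

**The error.** On this event, the output is good for every partition. If $\|\hat w\|\le R$, then (7) and (8) give
$$\|\hat w-w^*\|\ge\Delta-r-\Delta/4\ge\Delta/2.$$
If $\|\hat w\|>R$, the same bound holds, because $R\ge4\|\bar{\mathbf x}\|$ and $0<\|w^*\|\le2\|\bar{\mathbf x}\|$.

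Finally, $\theta^4=(32c_1)^4/(\kappa^4q^2)$ and $\rho^{2T+2}\ge e^{-4}e^{-23T/\sqrt\kappa}$. Substituting these into $\Delta^2/4$ proves the theorem. ∎

### A.6 Proof of Theorem 2

The difference of two convex $L$-smooth functions has an $L$-Lipschitz gradient. Hence the maps
$$g_i(w)=\nabla f_i(w)-\nabla f_i(w^*)-\nabla P(w)$$
are $L$-Lipschitz. They vanish at $w^*$ and sum to zero. The optimality condition of (1) and strong convexity give
$$\mu\|u_k-w^*\|\le\|\nabla F_k(u_k)-\nabla F_k(w^*)\|=\Big\|\frac1q\sum_{i\in\mathcal D_k}g_i(w_t)\Big\|.\tag{9}$$

Generate the partition in two stages. First split the data uniformly into $q$ blocks of size $p$, and condition on these blocks. Then assign each block $l$ to the workers by an independent uniform bijection $\pi_l$.

Fix a worker $k$. Let $Z_l(w)$ be $g_i(w)$ for the instance $i$ that $\pi_l$ gives to this worker, minus the average of $g_i(w)$ over block $l$. Then $Z_l$ is $L$-Lipschitz, vanishes at $w^*$, and has mean zero over $\pi_l$ for fixed $w$. The average in (9) equals $\frac1q\sum_lZ_l(w_t)$.

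Write $R_0=\|w^*\|$. At $t=0$, independence and (9) give
$$\mathbb E\|w_1-w^*\|^2\le\kappa^2R_0^2/q.$$

Next we bound the sensitivity of $w_1$. The first local solution satisfies $\nabla F_k(u_k)-\nabla F_k(0)=-\nabla P(0)$, so $\|u_k\|\le\kappa R_0$. Replacing one local loss changes the left side, at fixed $u_k$, by at most $L\|u_k\|/q$. Changing one $\pi_l$ replaces at most one loss per worker. It therefore moves $w_1$ by at most $\Gamma=\kappa^2R_0/q$.

Take independent copies $\pi_l'$. Let $w^l$ be $w_1$ with $\pi_l$ replaced by $\pi_l'$, and let $w^{l,j}$ be $w_1$ with both $\pi_l$ and $\pi_j$ replaced. Put $A_l=Z_l(w^l)$. Then
$$\|Z_l(w_1)-A_l\|\le L\Gamma,\qquad\mathbb E\|A_l\|^2\le L^2\kappa^2R_0^2/q.$$

For $l\ne j$, the vector $Z_l(w^{l,j})$ does not depend on $\pi_j$, while both $A_j$ and $Z_j(w^{l,j})$ have mean zero over $\pi_j$. The same holds with $l$ and $j$ exchanged. Thus
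$$\mathbb E\langle A_l,A_j\rangle=\mathbb E\big\langle A_l-Z_l(w^{l,j}),\ A_j-Z_j(w^{l,j})\big\rangle\le L^2\Gamma^2.$$
It follows that
$$\mathbb E\Big\|\frac1q\sum_lZ_l(w_1)\Big\|^2\le2L^2\Gamma^2+2\Big(\frac{L^2\kappa^2R_0^2}{q^2}+L^2\Gamma^2\Big)\le\frac{6L^2\kappa^4R_0^2}{q^2}.$$
Apply (9) at $t=1$ and use convexity of the squared norm. ∎

### A.7 Proof of Theorem 3

Order the draws by iteration, then by worker, then by inner step. Given the past draws, the partition is uniform among those consistent with them.

Suppose Worker $k$ draws next. Let $N_k\le MT$ be the number of distinct indices it has seen, and let $N\le pMT$ be the number seen by all workers. Each index it has seen has probability $1/q$, and each index seen by another worker has probability zero. The remaining mass is spread uniformly over the unseen indices. The total variation distance of this law from the uniform law on all $n$ indices is at most
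$$\frac{N_k}q+\Big(\frac Nn-\frac{N_k}q\Big)_+\le\frac{MT}q\le\frac1{24\kappa}.$$

With $g_i$ as in A.6, the update direction is
$$v=\nabla P(u)+g_i(u)-g_i(w_t)=\nabla f_i(u)-\nabla f_i(w^*)-g_i(w_t).$$
Let $a=\|u-w^*\|$ and $b=\|w_t-w^*\|$. Both are determined by the past draws. Conditionally on those draws, the two expressions for $v$ give
$$\|\mathbb Ev-\nabla P(u)\|\le\frac\mu{12}(a+b),\qquad\|v\|^2\le2L^2(a^2+b^2).$$
Hence
$$\begin{aligned}\mathbb E\|u-\eta v-w^*\|^2&\le(1-2\eta\mu)a^2+\frac{\eta\mu}6a(a+b)+\frac{\eta\mu}4(a^2+b^2)\\&\le\Big(1-\frac32\eta\mu\Big)a^2+\frac13\eta\mu\,b^2.\end{aligned}$$

Since $\eta\mu M\ge1$, iterating $M$ times and averaging over workers yields
$$\mathbb E\|w_{t+1}-w^*\|^2\le\Big(e^{-3/2}+\frac29\Big)\mathbb E\|w_t-w^*\|^2\le\frac12\,\mathbb E\|w_t-w^*\|^2$$
for every $t<T$. ∎
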